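# Lower bounds for centring the principal eigenvalue of Chung-Lu random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal eigenvalue of a Chung-Lu random graph is known to satisfy a central limit theorem around its mean. We determine how far the mean can be replaced by an explicit formula, when all expected degrees are of the same order $d$, with $\sqrt{\log n}\ll d\ll n$. The mean has an expansion $\sum_k a_kd^{1-k}$ to all orders. This expansion diverges for every such degree profile, at the universal rate $\limsup_k |a_k|^{1/k}/\sqrt{k/\log k}=\mathrm e^{-1/2}$. For fixed $R\ge3$, a function of the first $R$ moments of the degrees can centre the central limit theorem for all such degree sequences if and only if $d\gg n^{1/(2R-3)}$. For $d=n^{o(1)}$ we find, to leading order, how many moments and how many terms of the expansion are needed.

*Keywords:* Chung-Lu random graph; principal eigenvalue; central limit theorem; divergent series; tree walks.

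## 1. Introduction, main results and discussion

### 1.1. Introduction

A central limit theorem (CLT) for a network statistic can be compared with data only if its centring is known to within a fraction of a standard deviation. We show what this requires for the principal eigenvalue of the Chung-Lu random graph.

**1.1.1. Setting.** Let $\vec d=(d_i)_{i\in[n]}$ be positive real numbers, and put $m_r=\sum_i d_i^r$. In the Chung-Lu random graph the pairs $i\le j$ are edges independently, with probabilities $p_{ij}=d_id_j/m_1$. Self-loops are allowed and counted once. Write $A$ for the adjacency matrix and $\lambda_1$ for its largest eigenvalue. The matrix $\mathbb E[A]$ has rank one, with non-zero eigenvalue
$$d=m_2/m_1 .$$
Constant sequences give the Erdős-Rényi random graph with $p=d/n$.

**1.1.2. Principal eigenvalue.** For Erdős-Rényi graphs with fixed $p$, Füredi and Komlós [10] proved a CLT for $\lambda_1$ with an explicit two-term centring. Krivelevich and Sudakov [13] found the first order of $\lambda_1$ at all densities. It changes from the square root of the maximal degree to $d$ when $d$ has the order of
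$$d_*=\sqrt{\log n/\log\log n}.$$
Erdős, Knowles, Yau and Yin [8] proved the CLT down to polylogarithmic degrees and computed two terms of the mean. Later CLTs include [5] for Erdős-Rényi graphs, [3] for kernels of finite rank and [12] for directed graphs. Self-consistent equations for $\lambda_1$ appear in the physics literature [15], [16].

**1.1.3. Chung-Lu random graphs.** Chung, Lu and Vu [4] gave conditions under which $\lambda_1\sim d$. Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes [6] considered comparable integer degrees with $(\log n)^{2\xi}\ll d\ll n^{1/2}$ for some $\xi>2$. They showed that $\lambda_1-\mathbb E[\lambda_1]$ is asymptotically Gaussian on the scale $\sqrt{d/n}$, and that
$$\mathbb E[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}+o(1).\tag{1.1}$$
They point out that this error is too large for (1.1) to be used in the CLT. Their proof, like that of [9], works instead with the root of an equation involving expected powers of $A-\mathbb E[A]$.

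This raises the question whether a longer formula, or a convergent series, could close the gap. We prove that no formula in a fixed number of moments covers the range of [6], and that the series beginning with (1.1) always diverges. Our lower bounds come with matching upper bounds.

**1.1.4. Outline.** Section 1.2 states three theorems, which Section 1.3 discusses. They are proved in Sections 2–4. Section 5 treats the Erdős-Rényi graph.

### 1.2. Main results

**1.2.1. Set-up.**

**Assumption 1.1.** As $n\to\infty$:

- (D1) **Sparsity:** $\sqrt{\log n}\ll d\ll n$.
- (D2) **Bounded inhomogeneity:** $\max_i d_i\le\theta\min_i d_i$ for a fixed $\theta$. ♠

Put
$$w_i=\frac{d_i}{d},\qquad N=\sum_iw_i=\sum_iw_i^2,\qquad \mu_r=\frac1N\sum_iw_i^r=\frac{m_rm_1^{r-2}}{m_2^{r-1}},\qquad \sigma^2=\frac{2\mu_3^2d}{N}.$$
Then $n/\theta\le N\le n$, $p_{ij}=dw_iw_j/N$ and $\sigma\asymp\sqrt{d/n}$. Moreover $\mu_1=\mu_2=1$, and $1\le\mu_r\le\theta^{r-1}$ by Jensen's inequality and (D2).

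**1.2.2. Notation.** The positive constants $c,C,C_0,\dots$ and those in $O(\cdot)$ depend only on $\theta$. Estimates involving $n$ hold for $n$ large.

Walks $\gamma=(\gamma_0,\dots,\gamma_\ell)$ are considered up to relabelling of the vertices. A *tree walk* is a walk, not necessarily closed, whose edges form a tree and are each traversed at least twice. If it has $s$ distinct edges, then its *order* is $k=\ell-s\ge s$. Its *weight* is
$$\omega(\gamma)=\prod_v\mu_{r(v)},\qquad r(v)=\deg v+\mathbf 1\{v=\gamma_0\}+\mathbf 1\{v=\gamma_\ell\},$$
where the product and the degrees refer to the tree. Note that $r(v)\le s+2$ and $1\le\omega(\gamma)\le\theta^{s+1}$.

Let $b_{k,s}$ be the total weight of the tree walks of order $k$ with $s$ edges, and let $b_k=\sum_sb_{k,s}$. The walk of length zero gives $b_0=1$.

**Definition 1.2.** Let $y=y(x)$ be the unique formal power series solving
$$\sum_{k\ge0}\sum_{s\le k}b_{k,s}\,x^ky^{k+s+1}=1.\tag{1.2}$$
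Define $a_k$ and $\Lambda_K$ by
$$\frac1{y(x)}=\sum_{k\ge0}a_kx^k,\qquad \Lambda_K=\sum_{k=0}^Ka_kd^{1-k}.$$

Solving (1.2) recursively shows that $a_k$ is a universal polynomial in $\mu_3,\dots,\mu_{k+2}$ with integer coefficients. From $b_{1,1}=\mu_3$, $b_{2,1}=1$ and $b_{2,2}=\mu_3+\mu_4$ we get
$$a_0=1,\qquad a_1=\mu_3,\qquad a_2=\mu_4-2\mu_3^2+\mu_3+1 .$$
Thus $\Lambda_1$ is the formula in (1.1). We also need the increasing sequence
$$\beta_k=\sqrt{\frac{k}{\mathrm e\log(k+2)}}.$$

**1.2.3. Expansion of the mean.** The first theorem supplies the approximation on which the lower bounds rest.

**Theorem 1.3.** *Suppose that Assumption 1.1 holds.*

(I) *For all $0\le K\le\log n$,*
$$\big|\mathbb E[\lambda_1]-\Lambda_K\big|\le d\Big(\frac{C\beta_{K+1}}{d}\Big)^{K+1}+\frac{Cd}{n}.$$

(II) *$(\lambda_1-\mathbb E[\lambda_1])/\sigma$ converges weakly to $\mathcal N(0,1)$. The same holds with $\Lambda_{\lfloor\log n\rfloor}$ in place of $\mathbb E[\lambda_1]$.*

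**1.2.4. Divergence of the expansion.** The second theorem shows that the factor $\beta_{K+1}$ reflects the true growth of the coefficients.

**Theorem 1.4.** *For every $\varepsilon\in(0,1)$, uniformly over degree sequences of any length that satisfy* (D2),
$$\lim_{k\to\infty}\ \frac1{\beta_k}\max_{(1-\varepsilon)k\le j\le k}|a_j|^{1/j}=1 .$$
*In particular, $\sum_ka_kx^k$ has radius of convergence zero.*

**1.2.5. Lower bounds for the centring.** Fix $\theta>1$ and a scale $t=t_n$, and let $\mathcal D_n=[t,\theta t]^n$. A *centring* is a sequence of functions $c_n\colon\mathcal D_n\to\mathbb R$. It is *admissible* if $(\lambda_1-c_n(\vec d_n))/\sigma$ converges weakly to $\mathcal N(0,1)$ for every choice of $\vec d_n\in\mathcal D_n$. It *uses $R$ moments* if it depends on $\vec d$ only through $m_1,\dots,m_R$. The dependence on these moments and on $n$ is arbitrary.

**Theorem 1.5.** *Let $\sqrt{\log n}\ll t\ll n$.*

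(I) *Let $2\le R\le\log n$. Among pairs of sequences in $\mathcal D_n$ with the same $m_1,\dots,m_R$, the largest difference in $\mathbb E[\lambda_1]$ lies between*
$$C^{-R}t^{2-R}-Ct/n\qquad\text{and}\qquad C^Rt^{2-R}+Ct/n .$$

(II) *For fixed $R\ge3$, an admissible centring that uses $R$ moments exists if and only if $t\gg n^{1/(2R-3)}$. In that case $\Lambda_{R-2}$ is one.*

*Suppose in addition that $t=n^{o(1)}$. Fix $\varepsilon\in(0,1)$, and put*
$$R_*=\frac{\log n}{2\log t},\qquad K_*=\frac{\log n}{2\log(t/d_*)}.$$

(III) *An admissible centring that uses $R$ moments exists if $R\ge(1+\varepsilon)R_*$, and does not exist if $R\le(1-\varepsilon)R_*$.*

(IV) *$\Lambda_K$ is admissible if $(1+\varepsilon)K_*\le K\le\log n$. It is not admissible if $K\le(1-\varepsilon)K_*$, even when $\mathcal D_n$ is restricted to constant sequences.*

**Remark 1.6.** If $t\ge\log n$ is an integer, then the counterexamples in (II)–(IV) can be taken with integer degrees. The lower bounds therefore apply within the setting of [6]. The constant $\theta$ may be arbitrarily close to $1$. ♠

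### 1.3. Discussion

**1.** By Theorem 1.5(II), the formula in (1.1) is admissible exactly when $t\gg n^{1/3}$. When this fails, no other function of $n,m_1,m_2,m_3$ is admissible either. A fourth moment lowers the threshold to $n^{1/5}$, and a fifth to $n^{1/7}$.

**2.** For $t=(\log n)^\alpha$ with $\alpha>\frac12$,
$$R_*=\frac{\log n}{2\alpha\log\log n},\qquad K_*\sim\frac{\log n}{(2\alpha-1)\log\log n}.$$
So at these degrees the divergence makes the truncated series use more moments than necessary, by a constant factor. The proof of (III) avoids this loss by grouping tree walks by their number of edges.

**3.** The growth rate in Theorem 1.4 comes from walks on stars. The minimum over $k$ of $(\beta_k/d)^k$ is $\exp(-[1+o(1)]d^2\log d)$. To the same accuracy, this is the probability that a Poisson variable with mean $d$ exceeds $d^2$, which is the degree at which a star has eigenvalue $d$. This suggests why the scale $d_*$ of [13] appears in $K_*$.

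**4.** For constant degrees, two of the first six coefficients vanish.

**Corollary 1.7.** *For the Erdős-Rényi graph with self-loops and $\sqrt{\log n}\ll d\ll n$,*
$$\mathbb E[\lambda_1]=d+1+\frac1d+\frac1{d^4}+O\Big(\frac1{d^5}+\frac dn\Big).$$
*The CLT holds around $d+1$ if and only if $d\gg n^{1/3}$, and around $d+1+1/d$ if and only if $d\gg n^{1/9}$. There is no algebraic function $f$ such that it holds around $f(d)$ for $d=n^\alpha$ and every $\alpha\in(0,\frac12)$.*

**5.** The rank-one expansion in Section 2.4 is the method of [10], [8], [3], [6]. Closed tree walks give the moments of the limiting spectral distribution, and Bauer and Golinelli [2] used stars to bound their number from below. Large-degree expansions of that distribution are studied in [7], [11], and the pruning in Section 5 is of the kind used in [11]. Matching moments is a standard route to lower bounds in statistics [14].

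Counting walks does not by itself prove Theorem 1.4, because solving (1.2) creates cancellations, as Corollary 1.7 shows. Section 3.2 controls them by a positivity argument.

**6.** We do not determine the signs of the $a_k$, or whether $|a_k|^{1/k}\sim\beta_k$ holds without the maximum over a window.

## 2. Proof of Theorem 1.3

Put $L=2\lceil\log n\rceil$, so that $L=o(d^2)$. For any fixed $C$ and large $n$, the sequences
$$(C\beta_k/d)^k\quad\text{and}\quad(Ck/d^2)^{k/4},\qquad 1\le k\le L,\tag{2.1}$$
decrease by at least a factor $2$ at each step. Sums of consecutive terms are therefore at most twice their first term.

Section 2.1 counts tree walks, and Section 2.2 studies a truncation of (1.2). Sections 2.3–2.4 connect this truncation to $\lambda_1$.

### 2.1. Counting tree walks

**Lemma 2.1.** *For $1\le s\le k$,*
$$b_{k,s}\le C^s\binom{k+s}{2s}s^{(k-s)/2}.\tag{2.2}$$
*Moreover, $b_k^{1/k}\sim\beta_k$ as $k\to\infty$, uniformly under* (D2). *In particular, $b_k\le(C_0\beta_k)^k$ for all $k\ge1$.*

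*Proof.* Root the tree of $\gamma$ at $\gamma_0$, and order the children of each vertex by first visit. There are at most $4^s$ such ordered trees. The first traversal of an edge leads to the first unvisited child of the current vertex. The second traversal leads to the parent. The set of times of first traversals and the set of times of second traversals can be chosen in at most $4^s\binom{k+s}{2s}$ ways.

Fix the tree and these two sets, and put $\phi(v)=\sqrt s+\deg v$. In a tree with $s$ edges, $\sum_{v'\sim v}\deg v'\le s$. Hence
$$\sum_{v'\sim v}\phi(v')\le\sqrt s\,\phi(v).$$
Run a random walk from the root that makes the prescribed move at each of the $2s$ chosen times. At each of the other $k-s$ times it moves from $v$ to a neighbour $v'$ with probability $\phi(v')/(\sqrt s\,\phi(v))$. It is killed with the remaining probability, or when a prescribed move is impossible.

Let $\gamma$ be a tree walk with the given data. Its prescribed moves cross each edge once in each direction, so their ratios $\phi(v')/\phi(v)$ multiply to $1$. The probability of $\gamma$ is therefore
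$$s^{-(k-s)/2}\,\frac{\phi(\gamma_\ell)}{\phi(\gamma_0)}\ge s^{-(k-s+1)/2}.$$
These probabilities sum to at most $1$. Together with $\omega(\gamma)\le\theta^{s+1}$, this proves (2.2).

It follows that
$$\log b_{k,s}\le\tfrac12(k-s)\log s+2s\log(Ck/s).$$
For $s\le k/\log^2k$, the right-hand side is at most $\frac k2\log(k/\log^2k)+o(k)$. For larger $s$, write $s=\alpha k/\log k$. Then $\log s\sim\log k$ and $\log(Ck/s)=o(\log k)$ uniformly, so the right-hand side equals
$$\frac k2\Big[\log\frac k{\log k}+\log\alpha-(1+o(1))\alpha\Big]\le k\log\beta_k+o(k).$$
Summing over $s$ gives $b_k^{1/k}\le(1+o(1))\beta_k$.

For the lower bound, take $s=k/\log k+O(1)$ with $k-s$ even. Start at the centre of a star with $s$ leaves, make one excursion to each leaf, and then make $(k-s)/2$ arbitrary further excursions. This gives $b_k\ge s^{(k-s)/2}=\beta_k^k\mathrm e^{o(k)}$. ∎

### 2.2. A deterministic equation

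Define the polynomial
$$F(y)=\sum_{k+s\le L}b_{k,s}\,d^{-k}y^{k+s+1}.$$
Since $k+s+1\le3k$ for $k\ge1$, Lemma 2.1 and (2.1) give $F(y)=y+O(1/d)$ for complex $|y|\le3$. The coefficients are non-negative, so
$$1\le F'\le1+O(1/d),\qquad 0\le F''\le O(1/d)\qquad\text{on }[0,2].\tag{2.3}$$
The equation $F(y)=1$ has a unique positive root $y_*$, and $1-O(1/d)\le y_*\le1$. Put
$$\Lambda=d/y_* .$$

**Lemma 2.2.** *For $0\le K\le\log n$, we have $|\Lambda-\Lambda_K|\le d\,(C\beta_{K+1}/d)^{K+1}$.*

*Proof.* Let $\Phi_K(x,y)$ be the part of the left-hand side of (1.2) with $k\le K$, and put $\rho=1/(32C_0\beta_{K+1})$. For complex $|x|\le\rho$ and $|y-1|\le\frac12$,
$$|\Phi_K(x,y)-y|\le\sum_{k\ge1}4^{-k}<\tfrac12 .$$
By Rouché's theorem, $\Phi_K(x,\cdot)=1$ has exactly one root $y_K(x)$ in $|y-1|<\frac12$. This root is analytic in $x$ and real for real $x$. Its Taylor series agrees with $y(x)$ up to order $K$. Since $|1/y_K|\le2$ and $1/d\le\rho/2$, Cauchy's estimate gives
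$$\Big|\frac d{y_K(1/d)}-\Lambda_K\Big|\le4d\,(\rho d)^{-K-1}.$$
As $2K\le L$, the difference $F-\Phi_K(1/d,\cdot)$ contains only terms with $K<k\le L$. By (2.3) and (2.1),
$$|y_K(1/d)-y_*|\le|F(y_K(1/d))-1|\le\sum_{K<k\le L}\Big(\frac{8C_0\beta_k}d\Big)^k\le2\Big(\frac{8C_0\beta_{K+1}}d\Big)^{K+1}.$$
Both roots are at least $\frac12$, and the claim follows. ∎

### 2.3. Moments of the centred matrix

Let $u=(w_i/\sqrt N)_{i\in[n]}$. This is a unit vector, and $\mathbb E[A]=d\,uu^{\mathsf T}$. Put $H=A-\mathbb E[A]$ and $X_\ell=d^{-\ell}\langle u,H^\ell u\rangle$. Then $X_0=1$ and $\mathbb E[X_1]=0$.

**Lemma 2.3.** *For $1\le\ell\le L$, with $\delta_\ell=(C\ell/d^2)^{\ell/4}$,*
$$\Big|\mathbb E[X_\ell]-\sum_{k+s=\ell}b_{k,s}d^{-k}\Big|\le\frac dn\,\delta_\ell,\qquad \operatorname{Var}(X_\ell)\le\frac{\delta_\ell^2}n .$$

*Proof.* We first count arbitrary walks of length $\ell$, loops allowed, with $s$ distinct edges and $s+1-g$ vertices. Each step is of one of three types:

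- (a) it leads to a new vertex;
- (b) it leads along a new edge to an old vertex;
- (c) it follows an old edge.

There are at most $3^\ell$ patterns of types, with $g$ steps of type (b) and $\ell-s$ of type (c). Up to relabelling, a step of type (a) involves no choice, and one of type (b) at most $\ell$ choices.

In a graph with at most $\ell$ edges, at most $2\ell$ walks of length two start at a given vertex. A maximal run of $r$ steps of type (c) therefore has at most $(2\ell)^{(r+1)/2}$ choices. If the run follows a step of type (a), then its first step is forced and the bound improves to $(2\ell)^{r/2}$. So the number of walks is at most
$$C^\ell(2\ell)^{2g+(\ell-s)/2}.\tag{2.4}$$

*Mean.* Expand $\mathbb E[X_\ell]$ over walks and their injective labellings by $[n]$. Only walks that traverse each edge at least twice contribute, so $s\le\ell/2$. We have $\mathbb E|H_{ij}|^m\le p_{ij}\le Cd/n$ for $m\ge2$, and $u_iu_j\le C/n$. Each walk has at most $n^{s+1-g}$ labellings, so it contributes at most $C^\ell n^{-g}d^{s-\ell}$ in absolute value. By (2.4), for given $g$ these bounds sum to at most
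$$C^\ell\Big(\frac{4\ell^2}n\Big)^g\sum_{s\le\ell/2}\Big(\frac{2\ell}{d^2}\Big)^{(\ell-s)/2}\le\Big(\frac{4\ell^2}n\Big)^g\Big(\frac{C\ell}{d^2}\Big)^{\ell/4}.\tag{2.5}$$
The walks with $g\ge1$ are thus absorbed in the error.

The walks with $g=0$ are the tree walks. For $m\ge2$, the ratio $\mathbb E[H_{ij}^m]/p_{ij}$ has modulus at most $1$ and differs from $1$ by at most $(m+1)p_{ij}$. Replace each such moment by $p_{ij}$, and add the at most $\ell^2n^s$ non-injective labellings. This changes the contribution of $\gamma$ by at most $C^\ell(d/n)d^{s-\ell}$, and turns it into
$$d^{-\ell}\,\frac1N\Big(\frac dN\Big)^s\prod_v\sum_iw_i^{r(v)}=\omega(\gamma)\,d^{s-\ell}.$$
Summing the errors as in (2.5) proves the first claim.

*Variance.* A pair of labelled walks has non-zero covariance only if the walks share an edge and together traverse each edge at least twice. Their union is then connected, with $s\le\ell$ edges and $s+1-g$ vertices for some $g\ge0$.

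Encode the two walks one after the other, as above. The start of the second walk has at most $\ell+2$ choices. It adds at most one step of type (b), and at most one run that follows neither type (a) nor type (b). This costs a factor polynomial in $\ell$, so (2.4) holds for pairs with $2\ell$ in place of $\ell$. Each pair contributes at most $C^\ell n^{-1-g}d^{s-2\ell}$. Summing as in (2.5) proves the second claim. ∎

### 2.4. Expansion and CLT

We use the following bound [1, Corollary 3.12 and Remark 3.13]. Let $M$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$ in absolute value. With $\tau^2=\max_i\sum_j\mathbb E[M_{ij}^2]$ and a universal $C$,
$$\mathbb P(\|M\|\ge C\tau+z)\le n\,\mathrm e^{-z^2/C},\qquad z\ge0 .$$
Hence, for a suitable $C$, the event $\mathcal E=\{\|H\|\le C(\sqrt d+\sqrt{\log n})\}$ has probability at least $1-n^{-10}$.

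*Proof of Theorem 1.3.* On $\mathcal E$ we have $\|H\|=o(d)$, so $Y=d/\lambda_1=1+o(1)$ by Weyl's inequality. In particular $\lambda_1>\|H\|$, and $\det(\lambda_1-A)=0$ gives
$$1=d\,\langle u,(\lambda_1-H)^{-1}u\rangle=\sum_{\ell\ge0}X_\ell Y^{\ell+1}.$$
The terms with $\ell>L$ sum to $O(1/n)$, because $|X_\ell|\le(\|H\|/d)^\ell$. Put
$$Z(y)=\sum_{\ell=1}^L(X_\ell-\mathbb E[X_\ell])\,y^{\ell+1},\qquad W=\sum_{\ell=1}^L4^\ell\,|X_\ell-\mathbb E[X_\ell]| .$$
Then $|Z|,|Z'|\le W$ on $[0,2]$. Lemma 2.3 and (2.1) give $\mathbb E[W^2]=O(1/(nd))$.

The error in the first estimate of Lemma 2.3 vanishes for $\ell=1$, and $\sum_{\ell=2}^L2^{\ell+1}\delta_\ell=O(1/d)$. Therefore, on $\mathcal E$,
$$F(Y)-F(y_*)=-Z(Y)+O(1/n).$$
By (2.3), this first gives $|Y-y_*|\le W+O(1/n)$, and then
$$F'(y_*)(Y-y_*)=-Z(y_*)+O(W^2+1/n).$$
Consequently, on $\mathcal E$,
$$\lambda_1=\Lambda+V+O(dW^2+d/n),\qquad V=\frac{d\,Z(y_*)}{y_*^2F'(y_*)}.$$

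The variable $V$ is defined on the whole probability space, with $\mathbb E[V]=0$ and $\mathbb E[V^2]=O(d/n)$. On $\mathcal E^c$ we use $0\le\lambda_1\le n$ and the Cauchy-Schwarz inequality. We obtain
$$\mathbb E|\lambda_1-\Lambda-V|=O(d/n),\qquad \mathbb E[\lambda_1]=\Lambda+O(d/n).\tag{2.6}$$
With Lemma 2.2, this proves (I).

The terms of $V$ with $\ell\ge2$ have $L^2$-norm $O(n^{-1/2})=o(\sigma)$. The term with $\ell=1$ is $[1+O(1/d)]\langle u,Hu\rangle$. Now $\langle u,Hu\rangle$ is a sum of independent centred variables bounded by $C/n=o(\sigma)$, and its variance is asymptotic to $2\sum_{i,j}p_{ij}u_i^2u_j^2=\sigma^2$. Since $d/n=o(\sigma)$, Lindeberg's theorem and (2.6) give the CLT. Finally, for $K=\lfloor\log n\rfloor$ the bound in (I) is $O(d/n)$. ∎

## 3. Proof of Theorem 1.4

For given $k$ and $B>0$, we work with power series $f=\sum_jf_jx^j$ modulo $x^{k+1}$, with the submultiplicative norm
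$$\|f\|=\sum_{j=0}^k|f_j|B^{-j}.$$
For each fixed $j$, both $a_j$ and $b_j$ are bounded uniformly under (D2). Fix $\eta\in(0,\frac12)$.

### 3.1. Upper bound

Take $B=(1+\eta)^5\beta_k$. Equation (1.2) reads $y=\Psi(y)$, where
$$\Psi(f)=1-\sum_{j=1}^k\sum_{s\le j}b_{j,s}\,x^jf^{j+s+1}.$$
If $\|f-1\|\le\eta$, then
$$\|\Psi(f)-1\|\le\sum_{j=1}^kb_jB^{-j}(1+\eta)^{3j}.$$
For large $k$, Lemma 2.1 gives $b_j\le((1+\eta)\beta_k)^j$ for all $1\le j\le k$. The $j$-th term is thus at most $(1+\eta)^{-j}$, and it tends to zero for fixed $j$. By dominated convergence, $\Psi$ preserves the ball $\|f-1\|\le\eta$ when $k$ is large.

Iterating $\Psi$ from $f=1$ fixes one more coefficient at each step, and so reaches $y$ after $k$ steps. Hence $\|y-1\|\le\eta$ and $\|1/y\|\le2$, which gives $|a_k|\le2B^k$. Since $\eta$ is arbitrary and $\beta_k$ increases to infinity,
$$\max_{1\le j\le k}|a_j|^{1/j}\le(1+o(1))\beta_k .\tag{3.1}$$

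### 3.2. Lower bound

The idea is to multiply (1.2) by a series that makes every term non-negative. If the $a_j$ are small, then this multiplier has small coefficients, which forces $b_k$ to be small.

Suppose that, along a sequence $k\to\infty$ and for degree sequences that may depend on $k$,
$$|a_j|\le\big((1-\eta)^2\beta_k\big)^j,\qquad 1\le j\le k.\tag{3.2}$$
Take $B=(1-\eta)\beta_k$. Dominated convergence gives $\|1/y-1\|\to0$, and hence $\|y-1\|\to0$. So for any fixed integer $M\ge1$ and large $k$,
$$\|y^m-1\|\le1,\qquad 0\le m\le M.$$

Let $P=(1-Bx)^{-1}$. If $f_0=1$ and $\|f-1\|\le1$, then
$$[x^j](Pf)=B^j\sum_{i=0}^jf_iB^{-i}\ge0,\qquad 0\le j\le k.$$
Put $S=\lceil(2k+1)/M\rceil$. For $0\le m\le2k+1$, the series $P^Sy^m$ is a product of $S$ factors $Py^{m'}$ with $0\le m'\le M$. It therefore has constant term $1$ and non-negative coefficients up to order $k$.

Multiply (1.2) by $P^S$ and extract the coefficient of $x^k$:
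$$\sum_{j=0}^k\sum_{s\le j}b_{j,s}\,[x^{k-j}]\big(P^Sy^{j+s+1}\big)=\binom{S+k-1}{k}B^k .$$
All terms on the left are non-negative, and those with $j=k$ sum to $b_k$. The binomial coefficient is at most $(\mathrm e(S+k)/S)^S$. Hence, along our sequence,
$$\limsup\frac{b_k^{1/k}}{\beta_k}\le(1-\eta)\big(\mathrm e(1+M/2)\big)^{2/M}.$$
For large $M$ the right-hand side is less than $1$, contradicting Lemma 2.1.

Thus (3.2) fails for all large $k$, and equality holds in (3.1). Applying (3.1) at $\lfloor(1-\varepsilon)k\rfloor$ shows that the indices $j<(1-\varepsilon)k$ give at most $(\sqrt{1-\varepsilon}+o(1))\beta_k$. The maximum is therefore attained in $[(1-\varepsilon)k,k]$. ∎

## 4. Proof of Theorem 1.5

By (2.6) and Theorem 1.3(II), a centring is admissible if and only if
$$\sup_{\mathcal D_n}|c_n-\Lambda|=o\big(\sqrt{t/n}\big).\tag{4.1}$$
Both constructions below use, for some integer $J$, the degrees $t+jh$ with $0\le j\le J$, where
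$$\frac{(\theta-1)t}{2J}\le h\le\frac{(\theta-1)t}{J}.$$
These degrees lie in $[t,\theta t]$, and
$$J!\,h^J\ge(ct)^J.\tag{4.2}$$
In parts (II)–(IV) we have $J=o(\log n)$. If $t\ge\log n$, then $h$ can be chosen to be an integer, which proves Remark 1.6.

### 4.1. Degree sequences with matching moments

Let $\Omega_R$ be the supremum of $|\Lambda(\vec d^{\,+})-\Lambda(\vec d^{\,-})|$ over pairs in $\mathcal D_n$ with the same $m_1,\dots,m_R$. Superscripts $\pm$ indicate the sequence to which a quantity belongs.

**Lemma 4.1.** *For $2\le R\le\log n$, we have $C^{-R}t^{2-R}\le\Omega_R\le C^Rt^{2-R}$.*

*Proof. Upper bound.* The two sequences share $d$, $N$ and $\mu_1,\dots,\mu_R$. Tree walks with $s\le R-2$ edges therefore have the same weight for both. Using $y_*^\pm\le1$, (2.3) and (2.2), we get
$$\begin{aligned}|y_*^+-y_*^-|\le\sup_{[0,1]}|F^+-F^-|&\le\sum_{s=R-1}^{L/2}\Big(\frac Cd\Big)^s\sum_{j\ge0}\binom{j+2s}{2s}\Big(\frac{\sqrt s}d\Big)^j\\&=\sum_{s=R-1}^{L/2}\Big(\frac Cd\Big)^s\Big(1-\frac{\sqrt s}d\Big)^{-2s-1}\le C^Rd^{1-R}.\end{aligned}$$
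Since $\Lambda^\pm=d/y_*^\pm$ and $y_*^\pm\ge\frac12$, the upper bound follows.

*Lower bound.* Take $J=R+1$ and $q=\lfloor n/2^R\rfloor\ge n/2^{R+1}$. For each $0\le j\le J$, place $q\binom Jj$ entries equal to $t+jh$ in $\vec d^{\,+}$ if $J-j$ is even, and in $\vec d^{\,-}$ if $J-j$ is odd. Each sequence receives $q2^R$ entries. Set all remaining entries equal to $t$. With $f_r(z)=z^r$,
$$m_r^+-m_r^-=q\sum_{j=0}^J(-1)^{J-j}\binom Jjf_r(t+jh)=q\int_{[0,h]^J}f_r^{(J)}(t+z_1+\dots+z_J)\,\mathrm dz .$$
This is zero for $r\le R$, equals $qJ!h^J$ for $r=R+1$, and is non-negative for every $r$. Hence $\mu_r^+\ge\mu_r^-$ for all $r$, and (4.2) gives $\mu_{R+1}^+-\mu_{R+1}^-\ge c^R$.

Every tree walk thus has at least as much weight for $\vec d^{\,+}$ as for $\vec d^{\,-}$. Consider the walk that starts at the centre of a star with $R-1$ leaves and makes one excursion to each. It has order $R-1$, length $2R-2\le L$ and weight $\mu_{R+1}$. Keeping only this walk,
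$$F^+(y_*^-)-F^+(y_*^+)=F^+(y_*^-)-F^-(y_*^-)\ge c^Rd^{1-R}(y_*^-)^{2R-1}.$$
By (2.3) and $y_*^-\ge\frac12$, we get $y_*^--y_*^+\ge C^{-R}d^{1-R}$. Finally, $\Lambda^+-\Lambda^-\ge d\,(y_*^--y_*^+)$. ∎

*Proof of Theorem 1.5(I)–(III).* Part (I) follows from Lemma 4.1 and (2.6).

By (4.1), an admissible centring that uses $R$ moments exists if and only if $\Omega_R=o(\sqrt{t/n})$. Necessity is the triangle inequality. For sufficiency, take the infimum of $\Lambda$ over the sequences in $\mathcal D_n$ with the given moments.

For fixed $R$, Lemma 4.1 turns this condition into $t^{2R-3}\gg n$. When it holds, Lemma 2.2 shows that $\Lambda_{R-2}$, which uses $R$ moments, is admissible. This proves (II).

If $t=n^{o(1)}$, then $1\ll R_*\ll\log n$ and $\sqrt{t/n}=n^{-1/2+o(1)}$. For $R\sim\alpha R_*$ with fixed $\alpha>0$, Lemma 4.1 gives $\Omega_R=n^{-\alpha/2+o(1)}$. Since $\Omega_R$ is non-increasing in $R$, this proves (III). ∎

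### 4.2. The number of terms

*Proof of Theorem 1.5(IV).* Put $U=\log(t/d_*)$. Then $U\to\infty$ and $1\ll K_*\ll\log n$. For $k\asymp K_*$ we have $\beta_k\le d_*$ and $(d_*/\beta_k)^2\le C(\log n)/k\asymp U$. Hence $\log(t/\beta_k)\sim U$, and for every fixed $C>0$,
$$(C\beta_k/t)^k=n^{-k/(2K_*)+o(1)}.\tag{4.3}$$
Admissibility for $(1+\varepsilon)K_*\le K\le\log n$ now follows from Lemma 2.2, the monotonicity of (2.1), and (4.1).

Let $K\le(1-\varepsilon)K_*$, and suppose that $\Lambda_K$ is admissible for constant sequences. For these, all $\mu_r$ equal $1$, so the $a_k$ are fixed integers. Take $J=\lceil2K_*\rceil$, so that $\Lambda_J$ is also admissible. At the constant degree $d=tz$,
$$z^{J-1}(\Lambda_J-\Lambda_K)=\sum_{K<k\le J}a_kt^{1-k}z^{J-k}=:Q(z).$$
By (4.1), $|Q|\le\theta^J\sqrt{t/n}$ at the points $z_j=1+jh/t$, $0\le j\le J$. By Lagrange interpolation and (4.2), every coefficient of $Q$ has modulus at most
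$$\sum_{j=0}^J\frac{(1+\theta)^J\,|Q(z_j)|}{(h/t)^J\,j!\,(J-j)!}\le C^J\sqrt{t/n}=n^{-1/2+o(1)}.$$
On the other hand, Theorem 1.4 provides an index $k$ with $(1-\varepsilon)K_*<k\le(1-\varepsilon/2)K_*$ and $|a_k|\ge(\beta_k/2)^k$. By (4.3), the corresponding coefficient of $Q$ has modulus at least $n^{-1/2+\varepsilon/4+o(1)}$. This is a contradiction. ∎

## 5. Proof of Corollary 1.7

All weights now equal $1$. Root each tree at $\gamma_0$. Call an edge *removable* if it and all edges below it are traversed exactly twice. Call a tree walk *reduced* if it has no removable edge.

Every tree walk arises uniquely from a reduced walk by inserting, at each of its $\ell+1$ positions, the contour walk of a possibly trivial ordered tree on new vertices. Each inserted edge adds $1$ to the order and $2$ to the length. Hence (1.2) becomes
$$\sum_{\gamma\text{ reduced}}x^{k}z^{\ell+1}=1,\qquad z=y\sum_{j\ge0}\frac1{j+1}\binom{2j}j(xy^2)^j .$$
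The quadratic equation for the Catalan series gives $1/y=1/z+xz$.

The edges of odd multiplicity form the path from $\gamma_0$ to $\gamma_\ell$. In a reduced walk, an edge of multiplicity $2$ must therefore have an edge of even multiplicity at least $4$ below it. The non-trivial reduced walks of order at most $5$ are as follows.

| Edge multiplicities | (3) | (4) | (5) | (3,3) | (2,4) | (6) | (3,4) | (2,2,4) |
|---|---|---|---|---|---|---|---|---|
| Order | 2 | 3 | 4 | 4 | 4 | 5 | 5 | 5 |
| Number of walks | 1 | 1 | 1 | 2 | 1 | 1 | 6 | 1 |

For (3,3), the two excursions from the middle vertex can be made in either order. For (3,4), the even edge hangs from either end of the odd edge, and its two excursions are distributed over two visits in three ways. Thus
$$z+x^2z^4+x^3z^5+x^4(z^6+3z^7)+x^5(z^7+6z^8+z^9)=1+O(x^6).$$
Solving gives
$$z=1-x^2-x^3+x^5+O(x^6),\qquad 1/y=1+x+x^2+x^5+O(x^6).$$
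Theorem 1.3(I) with $K=5$ now gives the expansion. The two thresholds follow from Theorem 1.3(II), by comparing $d^{-1}$ and $d^{-4}$ with $\sqrt{d/n}$.

Finally, suppose that an algebraic function $f$ centres the CLT for $d=n^\alpha$ and every $\alpha\in(0,\frac12)$. Fix $K\ge1$ and take $\alpha=1/(2K+1)$, so that $\sigma\asymp d^{-K}$. By Theorem 1.3, $d^K|f(d)-\Lambda_K|$ stays bounded along $d=n^\alpha$. As $K$ is arbitrary, the Puiseux expansion of $f$ at infinity is $\sum_ka_kd^{1-k}$. The Puiseux expansion of an algebraic function converges for large $d$, which contradicts Theorem 1.4. ∎
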